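# Skewing on the $d$-dimensional torus without Fisher information singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sine-skewing, the standard way of making a symmetric distribution on the torus asymmetric, has a singular Fisher information matrix for some base densities. Schutte, Loizidou and Laheurte left open the construction of a mechanism without this defect, and the recent arctan-skewing moves the defect to other base densities. We show that it is unavoidable for every smooth multiplicative perturbation, and for every smooth linear mechanism that alters the uniform density to first order. We then construct, in every dimension, real-analytic mechanisms whose information matrix is nonsingular for *all* base densities with finite and nonsingular information for location. They need no new normalizing constant, preserve the number of modes and allow exact simulation. If the base density is highest only at its centre, location and skewness are also identifiable and can be estimated at rate $n^{-1/2}$, even when the base density is unknown.

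**Keywords:** Directional statistics · Asymmetry · Fisher information singularity · Transformation of scale

## 1 Introduction

Observations made of $d$ angles, such as the dihedral angles of a protein [1, 2], are points of the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. The usual models for them include the Sine [3], Cosine [1] and bivariate wrapped Cauchy [4] distributions. These are symmetric about a centre, whereas the data often are not.

Asymmetry is commonly added by multiplying a symmetric base density $f_0$ by a weight, as Azzalini [5] did on the real line. This led to sine-skewing on the circle [6, 7] and on the torus [8]:
$$
\theta\mapsto f_0(\theta-\mu)\Big(1+\sum_{j=1}^d\lambda_j\sin(\theta_j-\mu_j)\Big),\qquad \sum_{j=1}^d|\lambda_j|\le 1. \tag{1}
$$
Here $\mu$ is the location and $\lambda$ the skewness. At $\lambda=0$ their scores can be collinear, which makes the Fisher information matrix (FIM) singular. Ley and Verdebout [9] showed that on the circle this happens for the von Mises base, and Anastasiou, Ley and Loizidou [10] observed it for the Cosine base. Schutte, Loizidou and Laheurte [11] described the singular bases in dimension $d$ through a transport equation.

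A singular FIM slows down the maximum likelihood estimator and invalidates the usual tests and confidence regions [12]. For this reason, [11] closes with the problem of finding a skewing mechanism on $\mathbb T^d$ that is free of singularities. The closest answer we know of is the arctan-skewing of Ley and Loizidou [13], whose skewness scores are proportional to $\sin\theta_j/(1+\sin^2\theta_j)$. It is designed to be nonsingular for the named models of the literature, but it has its own class of singular bases [13, Theorem 1]. On the real line, Hallin and Ley [14] matched each skewing function with an exponential family of singular bases. They also gave a skewing function for which this family is empty, because none of its candidate members is integrable. That argument is not available on a compact space.

In this paper we solve the problem in every dimension.

- No choice of smooth weight removes the singularity. More generally, a smooth linear mechanism can avoid collinear scores only if it fixes the uniform density to first order (Theorem 1).
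- There are real-analytic mechanisms whose FIM is nonsingular, at all parameter values, for every base density with finite and nonsingular information for location (Theorem 2).
- For bases with a strict mode, a fully explicit modification of (1) suffices. If the centre is the only highest point, the model is identifiable and admits root-$n$ estimation with $f_0$ unspecified (Theorem 3).

Our mechanisms are transformations of scale in the sense of Jones [15]. On the circle, the explicit one is the skewing step of the inverse Batschelet distributions of Jones and Pewsey [16], up to a shift of location. Transformations of scale on Euclidean spaces of higher dimension appear in [17, 18]. The idea of preserving the normalizing constant and the modes in this way comes from those papers. Our contributions are the version for centrally symmetric densities on $\mathbb T^d$ and the three theorems.

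Section 2 contains the impossibility result and Section 3 the construction. Section 4 applies both to known models, and Section 5 is a discussion. The proofs are in the Appendix.

## 2 Fisher information singularity for general skewing mechanisms

A function $g$ on $\mathbb T^d$ is *even* if $g(-\theta)=g(\theta)$ and *odd* if $g(-\theta)=-g(\theta)$. We write $\partial_a=a\cdot\nabla$, where $a$ is a vector or a vector field. The base densities are those of
$$
\mathcal F=\Big\{f_0:\ f_0\text{ even},\ f_0>0\text{ a.e.},\ \int f_0=1,\ \sqrt{f_0}\in H^1(\mathbb T^d)\Big\}.
$$
The Sobolev condition says that the Fisher information for location is finite. Throughout, $\ell=\log f_0$, and $\nabla\ell$ stands for $2\nabla\sqrt{f_0}/\sqrt{f_0}$.

For a scalar or vector-valued function $g$, let
$$
N(g)=\{a\in\mathbb R^d:\ \partial_a g=0\}.
$$
The information matrix for location has null space $N(f_0)$. We call $f_0$ *non-degenerate* if $N(f_0)=\{0\}$. For a degenerate base the symmetric model is already singular, and no mechanism can change that.

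Let $\mathcal E$ be the space of even $C^\infty$ functions on $\mathbb T^d$.

**Definition 1.** A *skewing mechanism* is a family of linear maps $M_\lambda:\mathcal E\to C^\infty(\mathbb T^d)$, indexed by $\lambda$ in a neighbourhood of $0\in\mathbb R^d$, such that for all $f\in\mathcal E$:

- (a) $M_0f=f$, and $M_\lambda f\ge0$ whenever $f\ge 0$;
- (b) $M_{-\lambda}f(\theta)=M_\lambda f(-\theta)$;
- (c) $(\lambda,\theta)\mapsto M_\lambda f(\theta)$ is $C^\infty$.

The skewed version of $f_0$ is $M_\lambda f_0(\theta-\mu)/\int M_\lambda f_0$. The mechanism is a *perturbation* if $M_\lambda f=f\cdot M_\lambda 1$.

Linearity and positivity hold for any procedure that moves or rejects a draw from $f_0$, possibly at random, by a rule that does not depend on $f_0$. The definition therefore covers smooth weights, changes of variables, transformations of scale and their mixtures. All of these have the same form to first order.

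**Lemma 1.** *For every skewing mechanism there are an odd $C^\infty$ map $w:\mathbb T^d\to\mathbb R^d$ and even $C^\infty$ vector fields $v_\beta$, linear in $\beta\in\mathbb R^d$, such that*
$$
\frac{d}{dt}M_{t\beta}f\Big|_{t=0}=v_\beta\cdot\nabla f+(\beta\cdot w)f,\qquad f\in\mathcal E. \tag{2}
$$

The map $w=\nabla_\lambda M_\lambda1|_{\lambda=0}$ is the first-order effect of the mechanism on the uniform density. The right-hand side of (2) is odd, so the normalizing constant does not contribute to the score at $\lambda=0$. For a smooth positive base, $(\alpha,\beta)\in\mathbb R^{2d}$ is thus a null vector of the FIM at $\lambda=0$ if and only if
$$
(\alpha-v_\beta)\cdot\nabla\ell=\beta\cdot w. \tag{3}
$$
The equation studied in [11] is the case $v_\beta=0$, $w_j=\sin\theta_j$.

**Theorem 1.** *Consider a skewing mechanism with $w\not\equiv0$. There is a positive $C^\infty$ density $f_0\in\mathcal F$ for which, at $\lambda=0$, a linear combination of the skewness scores equals a linear combination of the location scores that is not identically zero. In particular, the FIM is singular.*

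*The density $f_0$ can be chosen non-degenerate if the mechanism is a perturbation, or if $N(w)=\{0\}$.*

A perturbation with $w\equiv0$ has vanishing skewness scores. Hence **every perturbation has a singular FIM for some smooth non-degenerate base density**. Replacing the sines in (1) by other smooth functions cannot solve the problem, even if each of them depends on all the angles.

## 3 A skewing mechanism without singularities

By Theorem 1 we must take $w=0$. We choose $v_\beta=-\phi\,\beta$, where $\phi$ is a scalar function. Fix $c>0$, as small as desired, and let $\Xi=[0,c]^{\mathbb Z^d\setminus\{0\}}$. For $\xi\in\Xi$, set
$$
\phi(x)=\phi_\xi(x)=\sum_{j=1}^d(1-\cos x_j)+\sum_{k\ne0}\xi_k\,e_k(x),\qquad e_k(x)=e^{-|k|^2}\{1-\cos(k\cdot x)\}. \tag{4}
$$
This function is even and real-analytic, vanishes at $0$, and has a positive definite Hessian there. The simplest case is $\phi_0(x)=\sum_j(1-\cos x_j)$.

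Let $\Lambda=\{\lambda\in\mathbb R^d:\max_x|\partial_\lambda\phi(x)|<1\}$. For $\xi=0$ this is the set $\sum_j|\lambda_j|<1$. For $\mu\in\mathbb T^d$ and $\lambda\in\Lambda$, we define
$$
f_{\mu,\lambda}(\theta)=f_0\big(T_\lambda^{-1}(\theta-\mu)\big),\qquad T_\lambda(x)=x+\lambda\,\phi(x). \tag{5}
$$

We first check that (5) is a density. In $\mathbb R^d$, the equation $T_\lambda(x)=y$ holds exactly when $x=y-t\lambda$ and $t=\phi(y-t\lambda)$. The right-hand side of this scalar equation is a contraction in $t$, so $T_\lambda$ is a bijection, which can be inverted by iteration. It commutes with translations by $2\pi\mathbb Z^d$, and its Jacobian determinant is
$$
1+s(x)>0,\qquad s=\partial_\lambda\phi .
$$
Hence $T_\lambda$ is a diffeomorphism of $\mathbb T^d$. Since $s$ is odd, $\int f_{\mu,\lambda}=\int f_0(1+s)=1$. The modes of $f_{\mu,\lambda}$ are the images of those of $f_0$, and a mode at $0$ is sent to $\mu$. As $T_{-\lambda}(x)=-T_\lambda(-x)$, the construction satisfies Definition 1.

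To simulate from (5), draw $X_0$ from $f_0$. Set $X=X_0$ with probability $\{1+s(X_0)\}/2$ and $X=-X_0$ otherwise. Then $X$ has density $f_0(1+s)$, and $\mu+T_\lambda(X)$ has density (5). For $\xi=0$, the variable $X$ is exactly sine-skewed. The mechanism then consists of sine-skewing followed by the displacement $X\mapsto X+\lambda\sum_j(1-\cos X_j)$.

We express scores in the variable $x=T_\lambda^{-1}(\theta-\mu)$. Differentiating $\theta=\mu+x+\lambda\phi(x)$ with respect to $(\mu,\lambda)$ in the direction $(\alpha,\beta)$ gives $(\mathrm{Id}+\lambda\nabla\phi^\intercal)\dot x=-(\alpha+\phi\beta)$. The score in that direction is $\nabla\ell\cdot\dot x$, that is,
$$
S_{\alpha,\beta}=-\partial_V\ell+\frac{\partial_\lambda\ell\;\partial_V\phi}{1+s},\qquad V=\alpha+\phi\,\beta. \tag{6}
$$
The FIM for $(\mu,\lambda)$ is the matrix $I(\lambda)$ of the quadratic form $\int S_{\alpha,\beta}^2(1+s)f_0$. It does not depend on $\mu$. We can now state the main result.

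**Theorem 2.** *Let $d\ge1$, and let the $\xi_k$ be independent and uniform on $[0,c]$. With probability one, the following hold simultaneously for all $f_0\in\mathcal F$:*

- *(i) the null space of $I(0)$ is $N(f_0)\times N(f_0)$;*
- *(ii) $I(\lambda)-I(0)$ is positive semidefinite for every $\lambda\in\Lambda$.*

*In particular, the FIM of (5) is nonsingular at every $(\mu,\lambda)$, for every non-degenerate $f_0\in\mathcal F$.*

The sequence $\xi$ is not a parameter of the model. It is drawn once, and the base density may then be chosen with full knowledge of it. By Theorem 1, no way of drawing a smooth weight has this property.

The base may contain further parameters $\vartheta$, such as concentrations. Their scores are even, while (6) is odd at $\lambda=0$, so the FIM for $(\mu,\lambda,\vartheta)$ is block diagonal at symmetry. Under Theorem 2 it is therefore nonsingular there whenever the symmetric model has a nonsingular FIM for $(\mu,\vartheta)$.

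For the bases met in practice, no random choice is needed and stronger conclusions hold.

**Assumption 1.** The density $f_0$ is positive and $C^1$, and has a strict local extremum or an isolated critical point.

Let $\mathcal U$ be the class of positive even $C^1$ densities that attain their maximum only at $0$. Lower secondary modes are allowed. Every member of $\mathcal U$ satisfies Assumption 1.

**Theorem 3.** *Fix any $\xi\in\Xi$, for instance $\xi=0$.*

*(i) Let $f_0\in\mathcal F$ satisfy Assumption 1. For every $\lambda\in\Lambda$ and $(\alpha,\beta)\ne0$,*
$$
\inf_{g\text{ even}}\int(S_{\alpha,\beta}-g)^2(1+s)f_0>0 .
$$
*Consequently, if the base has parameters $\vartheta$ with a nonsingular information matrix, then the FIM for $(\mu,\lambda,\vartheta)$ is nonsingular at every $(\mu,\lambda)$.*

*(ii) The map $(\mu,\lambda,f_0)\mapsto f_{\mu,\lambda}$ is injective on $\mathbb T^d\times\Lambda\times\mathcal U$.*

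*(iii) Let $\Lambda_0\subset\Lambda$ be compact. There are estimators $(\hat\mu_n,\hat\lambda_n)$, based on $n$ independent observations from (5) and not using $f_0$, with the following property. For every $(\mu,\lambda,f_0)\in\mathbb T^d\times\Lambda_0\times\mathcal U$, the vector $\sqrt n(\hat\mu_n-\mu,\hat\lambda_n-\lambda)$ converges in law to a centred normal distribution with nonsingular covariance.*

Miyata, Shiohama and Abe [19] asked whether the inverse Batschelet family is identifiable. For $|\lambda|<1$, part (ii) with $d=1$ reduces that question to the symmetric subfamily. In all dimensions, the theorem restores standard likelihood theory.

**Corollary 1.** *Let $\{f_0(\cdot\,;\vartheta)\}\subset\mathcal U$ be an identifiable family, indexed by an open subset of $\mathbb R^p$, that is $C^\infty$ in $(\theta,\vartheta)$ and has nonsingular information for $\vartheta$. Maximize the likelihood of (5) over a compact set with the true $(\mu,\lambda,\vartheta)$ in its interior. The resulting estimator is asymptotically normal and efficient, whether or not $\lambda=0$. The likelihood ratio statistic for $\lambda=0$ is asymptotically $\chi^2_d$ under that hypothesis.*

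Indeed, the log-density is smooth on a compact sample space, the model is identifiable by (ii), and its FIM is nonsingular by (i). Theorems 5.7, 5.39 and 16.7 of [20] therefore apply.

## 4 Examples of known mechanisms and distributions

We begin with mechanisms covered by Theorem 1. In these cases a singular base can be written down.

- **Sine- and arctan-skewing.** Here $w_j(\theta)=\psi(\theta_j)$, where $\psi(t)$ is a positive multiple of $\sin t$ or of $\sin t/(1+\sin^2t)$. The same holds for the product versions in [10, 13]. For $\kappa>0$, the density $f_0\propto\exp\{-\kappa\sum_j\int_0^{\theta_j}\psi\}$ lies in $\mathcal U$ and gives a FIM of rank $d$.

- **Change of variables.** Apply $T_\lambda$ directly to a draw from $f_0$. The derivative (2) is $-\partial_\beta(\phi f_0)$, so $w=-\nabla\phi$. For $f_0\propto(\kappa+\phi)^{-1}$ with $\kappa>0$, this derivative equals $\kappa\,\partial_\beta f_0$, and the FIM has rank $d$. The weight $1+s$, on the other hand, has $w=\nabla\phi$. Each of the two steps that generate (5) is thus singular on its own, but their effects on the uniform density cancel.

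We next consider known bases under (5), for any $\xi$. All concentration parameters are taken to be positive.

- **Independent von Mises, Cosine and multivariate Cosine distributions.** Up to a constant,
$$
\ell(\theta)=\sum_j\kappa_j\cos\theta_j+\sum_{i<j}b_{ij}\cos(\theta_i-\theta_j).
$$
All of these are singular under sine-skewing [11]. If every $b_{ij}\ge0$, then $f_0\in\mathcal U$. If every $b_{ij}\le0$, then $(\pi,\dots,\pi)$ is a strict minimum. In particular, Theorem 3(i) covers the bivariate Cosine model for every value of the interaction.

- **Sine distribution.** Up to a constant, $\ell=\kappa_1\cos\theta_1+\kappa_2\cos\theta_2+b\sin\theta_1\sin\theta_2$. For fixed $\theta_1$ there is a unique maximizer in $\theta_2$. The maximum equals $\kappa_1t+\{\kappa_2^2+b^2(1-t^2)\}^{1/2}$, where $t=\cos\theta_1$. This function of $t$ is strictly concave or strictly increasing, so $f_0$ has at most two global maxima and Assumption 1 holds. If $b^2\le\kappa_1\kappa_2$, the maximum is at $t=1$ and $f_0\in\mathcal U$.

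- **Multivariate Sine and Cosine distributions with arbitrary interactions [2].** The origin is a critical point, and it is isolated if the Hessian of $\ell$ there is invertible. The determinant is a nonzero polynomial in the parameters, so Assumption 1 holds for almost all their values.

- **Wrapped normal and bivariate wrapped Cauchy distributions.** The first lies in $\mathcal U$ because all its Fourier coefficients are positive. The second is unimodal [4], so Assumption 1 holds.

Finally, the random terms in (4) cannot simply be dropped from Theorem 2. Take $d=2$ and $\xi=0$, put $\sigma=(\theta_1+\theta_2)/2$ and $\tau=(\theta_1-\theta_2)/2$, and let
$$
U=\frac{a-b}{1-ab},\qquad a=\sin\tau,\quad b=\tanh(\sin\sigma).
$$
The function $U$ changes sign under $\theta\mapsto-\theta$ and under $\theta_j\mapsto\theta_j+2\pi$. Thus $f_0\propto\exp(U^2)$ is an analytic member of $\mathcal F$. For $V=(2,0)+\phi_0\cdot(-\tfrac12,\tfrac12)$ we have $\partial_V\sigma=1$ and $\partial_V\tau=\cos\sigma\cos\tau$. Hence $\partial_Va=(1-a^2)\cos\sigma$ and $\partial_Vb=(1-b^2)\cos\sigma$, which gives $\partial_VU=0$. So $I(0)$ is singular. The base is non-degenerate, since otherwise $V$ would have a constant direction on the open set where $\nabla f_0\ne0$.

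## 5 Discussion

The singularity studied in [11] is shared by all smooth perturbations on the torus, and it is removed by displacing the perturbed variable. For applications we suggest (5) with $\xi=0$. It has the same parameter range as sine-skewing, apart from the boundary, and the same normalizing constant. For bases in $\mathcal U$, its location parameter is the mode. The cost is one scalar equation per evaluation of the density.

The results have some limits. Theorem 1 does not cover non-smooth mechanisms or mechanisms that depend nonlinearly on $f_0$. Theorem 2 holds for almost every $\xi$, but for $d\ge2$ the proof does not name a particular one. We claim no lower bound on the information that is uniform in $f_0$. The estimator of Theorem 3(iii) is not claimed to be efficient, and the fit of (5) to data remains to be studied.

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Fix $\beta$ and let $Lf$ denote the left-hand side of (2). It is linear in $f$ and in $\beta$, smooth by (c), and odd by (b). If $f\ge0$ and $f(\theta)=0$, then $t\mapsto M_{t\beta}f(\theta)$ has a minimum at $t=0$ by (a). Therefore
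$$
f\in\mathcal E,\quad f\ge0,\quad f(\theta)=0\quad\Longrightarrow\quad Lf(\theta)=0. \tag{7}
$$
Let $f\in\mathcal E$, and fix $\theta$ with $\sin\theta_j\ne0$ for all $j$. Define two members of $\mathcal E$ by
$$
r(x)=f(x)-f(\theta)+\sum_j\frac{\partial_jf(\theta)}{\sin\theta_j}(\cos x_j-\cos\theta_j),\qquad q(x)=\phi_0(x-\theta)\,\phi_0(x+\theta).
$$
Both $r$ and $\nabla r$ vanish at $\pm\theta$. The function $q\ge0$ vanishes only at these two distinct points, where its Hessian is positive definite. Hence $|r|\le Cq$ for some $C$. Applying (7) to $q$ and to $Cq+r$ gives $Lr(\theta)=0$, that is,
$$
Lf(\theta)=f(\theta)\,L1(\theta)+\sum_j\frac{A_j(\theta)}{\sin\theta_j}\,\partial_jf(\theta),\qquad A_j(\theta)=\cos\theta_j\,L1(\theta)-L(\cos x_j)(\theta).
$$
The function $A_j$ is smooth and odd. By (7), applied to $1\pm\cos x_j$, it vanishes wherever $\sin\theta_j=0$. So $A_j/\sin\theta_j$ extends to a smooth even function, which we take as the $j$th component of $v_\beta$. The identity extends to all $\theta$ by continuity, and $L1=\beta\cdot w$. ∎

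We use the theorem of Arnold [21] and Moser [22] on straightening vector fields. The version below is a special case of Theorem 3.1 of Feola, Giuliani, Montalto and Procesi [23], in the numbering of the arXiv version.

**Theorem A.** *Let $v$ be an even $C^\infty$ vector field on $\mathbb T^d$. There is $\gamma>0$ such that, for all small $\varepsilon>0$, there are vectors $\alpha_\varepsilon,\omega_\varepsilon\in\mathbb R^d$ with $|\alpha_\varepsilon|\le1$ and an odd $C^\infty$ diffeomorphism $\Phi_\varepsilon$ of $\mathbb T^d$ satisfying*
$$
D\Phi_\varepsilon\,(\alpha_\varepsilon-\varepsilon v)\equiv\omega_\varepsilon,\qquad |k\cdot\omega_\varepsilon|\ge\gamma|k|^{-d-2}\quad\text{for all }k\in\mathbb Z^d\setminus\{0\}.
$$
*As $\varepsilon\to0$, we have $\alpha_\varepsilon-\omega_\varepsilon\to0$, and $\Phi_\varepsilon$ tends to the identity in $C^\infty$.*

**Proof of Theorem 1.** Write $\hat g(k)$ for Fourier coefficients. Then $N(g)$ is the orthogonal complement of $\{k:\hat g(k)\ne0\}$. By avoiding countably many proper subspaces, choose $\beta$ such that $\beta\cdot\hat w(k)\ne0$ whenever $\hat w(k)\ne0$. The function $w_\beta=\beta\cdot w$ is then not identically zero, and $N(w_\beta)=N(w)$.

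Apply Theorem A to $v_\beta$. The function $g_\varepsilon=w_\beta\circ\Phi_\varepsilon^{-1}$ is smooth and odd, so it has mean zero. By the lower bound on $|k\cdot\omega_\varepsilon|$, the series
$$
q_\varepsilon(\theta)=\sum_{k\ne0}\frac{\hat g_\varepsilon(k)}{i\,k\cdot\omega_\varepsilon}\,e^{ik\cdot\theta}
$$
defines a real, smooth, even function with $\partial_{\omega_\varepsilon}q_\varepsilon=g_\varepsilon$. By the chain rule, the even function $p_\varepsilon=q_\varepsilon\circ\Phi_\varepsilon$ satisfies
$$
(\alpha_\varepsilon-\varepsilon v_\beta)\cdot\nabla p_\varepsilon=w_\beta .
$$
Thus $f_0\propto\exp(\varepsilon p_\varepsilon)$ solves (3) for the pair $(\alpha_\varepsilon,\varepsilon\beta)$.

Let $\varepsilon\to0$ along a sequence on which $\omega_\varepsilon$ has a limit $\omega$. We have $g_\varepsilon\to w_\beta$ in $C^\infty$, and $\gamma$ does not depend on $\varepsilon$. Hence $p_\varepsilon\to p$ in $C^1$, where $\hat p(k)=\hat w_\beta(k)/(ik\cdot\omega)$ for $k\neq0$. In particular, $\partial_{\alpha_\varepsilon}p_\varepsilon\to w_\beta\not\equiv0$. So for small $\varepsilon$ in the sequence, the combination $\partial_{\alpha_\varepsilon}\ell$ of location scores is not identically zero. This proves the first assertion.

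If $N(w)=\{0\}$, then $N(p)=\{0\}$, so $\int\nabla p\,\nabla p^\intercal$ is positive definite. The same holds for $p_\varepsilon$ when $\varepsilon$ is small, and $f_0$ is then non-degenerate.

Suppose finally that the mechanism is a perturbation, so that $v_\beta=0$. Let $K=\{k:\hat w_\beta(k)\ne0\}$, and let $E$ be its linear span. For $k\in K$, the set of $\alpha$ in the unit ball of $E$ with $|k\cdot\alpha|<\delta|k|^{-d}$ has measure $O(\delta|k|^{-d-1})$. These bounds are summable in $k$, so for small $\delta$ some $\alpha\in E$ satisfies $|k\cdot\alpha|\ge\delta|k|^{-d}$ for all $k\in K$. Let $m_1,\dots,m_r$ be a basis of $E^\perp$ made of integer vectors, possibly empty, and put
$$
\ell(\theta)=\sum_{k\in K}\frac{\hat w_\beta(k)}{i\,k\cdot\alpha}\,e^{ik\cdot\theta}+\sum_{j=1}^r\cos(m_j\cdot\theta)+\text{constant}.
$$
This function is real, smooth and even, and it satisfies $\partial_\alpha\ell=w_\beta\not\equiv0$. Its frequencies span $\mathbb R^d$, so $f_0=e^\ell$ is non-degenerate. ∎

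## B Proof of Theorem 2

**Part (ii).** This part holds for every $\xi$. Write $S=S_{\alpha,\beta}$. The functions $s$, $\partial_V\ell$, $\partial_\lambda\ell$ and $\partial_V\phi$ are odd. By (6), the odd part of $(1+s)S$ is therefore $-\partial_V\ell$:
$$
-\partial_V\ell(x)=\frac{1+s(x)}2\,S(x)-\frac{1-s(x)}2\,S(-x).
$$
By convexity of the square,
$$
\{\partial_V\ell(x)\}^2\le\frac{1+s(x)}2\,S(x)^2+\frac{1-s(x)}2\,S(-x)^2 .
$$
Integrating against the even density $f_0$ gives $\int(\partial_V\ell)^2f_0\le\int S^2(1+s)f_0$, as required.

**Part (i).** With $u=\sqrt{f_0}$, the quadratic form of $I(0)$ is $4\int(\partial_\alpha u+\phi_\xi\,\partial_\beta u)^2$. It vanishes on $N(f_0)\times N(f_0)$. Conversely, if it vanishes and $\partial_\beta u=0$, then also $\partial_\alpha u=0$.

Let $H^1_{\rm ev}$ be the space of real even functions in $H^1(\mathbb T^d)$, and define
$$
Z=\big\{(\xi,\alpha,\beta,u)\in\Xi\times\mathbb R^{2d}\times H^1_{\rm ev}:\ \partial_\alpha u+\phi_\xi\,\partial_\beta u=0,\ \ \partial_\beta u\ne0\text{ in }L^2\big\}.
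$$
It suffices to show that the projection of $Z$ on $\Xi$ has probability zero. We give $\Xi$ the product topology, for which $\xi\mapsto\phi_\xi$ is continuous in the supremum norm. Then $Z$ is a Borel subset of a complete separable metric space. We show that, locally on $Z$, some $2d+1$ coordinates of $\xi$ are Lipschitz functions of the $2d$ numbers $(\alpha,\beta)$ once the other coordinates are fixed.

*Step 1: an identity for two solutions.* Let $z=(\xi,\alpha,\beta,u)$ and $z'=(\xi',\alpha',\beta',u')$ belong to $Z$. Let $h:\mathbb R\to\mathbb R$ be bounded and continuous, with primitive $F$. Then $F(u)\in H^1$ and $\nabla F(u)=h(u)\nabla u$ [24, Lemma 7.5]. Parseval's identity gives
$$
\int\partial_\beta F(u)\,\partial_\alpha u'=\int\partial_\alpha F(u)\,\partial_\beta u' .
$$
Since $\partial_\alpha u=-\phi_\xi\,\partial_\beta u$, this reads
$$
\int h(u)\,\partial_\beta u\;(\alpha+\phi_\xi\beta)\cdot\nabla u'=0 .
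$$
We also have $(\alpha'+\phi_{\xi'}\beta')\cdot\nabla u'=0$. Subtracting, we obtain
$$
\int(\phi_{\xi'}-\phi_\xi)\,h(u)\,\partial_\beta u\,\partial_{\beta'}u'
=-\int h(u)\,\partial_\beta u\;\big\{\alpha'-\alpha+\phi_\xi(\beta'-\beta)\big\}\cdot\nabla u'. \tag{8}
$$
The right-hand side is small when $(\alpha',\beta')$ is close to $(\alpha,\beta)$, with no error term in $u'-u$.

*Step 2: choice of $2d+1$ coordinates.* Fix $z^\circ=(\xi^\circ,\alpha^\circ,\beta^\circ,u^\circ)\in Z$ and put $r=2d+1$. Let $\nu$ be the image under $u^\circ$ of the finite nonzero measure $(\partial_{\beta^\circ}u^\circ)^2\,dx$. The gradient of an $H^1$ function vanishes almost everywhere on each level set [24, Lemma 7.7]. So $\nu$ has no atoms, and its support is infinite.

We can therefore choose continuous functions $h_1,\dots,h_r\ge0$ with disjoint compact supports and $\int h_i\,d\nu>0$. The functions
$$
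G_i=h_i(u^\circ)\,(\partial_{\beta^\circ}u^\circ)^2,\qquad i=1,\dots,r,
$$
are even, integrable and nonzero, and $G_iG_j=0$ for $i\ne j$. They are thus linearly independent.

Suppose that a linear combination $G$ of them satisfies $\int Ge_k=0$ for all $k\ne0$. Then $\int G\cos(k\cdot x)\,dx=\int G$ for all $k$. By the Riemann–Lebesgue lemma this common value is zero, and since $G$ is even, $G=0$. Hence the array $(\int G_ie_k)_{i,k}$ has rank $r$. Choose $K=\{k_1,\dots,k_r\}$ such that the matrix $(\int G_ie_{k_j})_{i,j}$ is invertible.

*Step 3: a Lipschitz bound.* For $z,z'\in Z$, define the $r\times r$ matrix
$$
A(z,z')_{ij}=\int e_{k_j}\,h_i(u)\,\partial_\beta u\,\partial_{\beta'}u' .
$$
It is continuous in $(z,z')$. Indeed, under convergence in $H^1$ the product of the two derivatives converges in $L^1$, while $h_i(u)$ stays bounded and converges in measure. By Step 2, $A(z^\circ,z^\circ)$ is invertible. Hence $z^\circ$ has a relatively open neighbourhood $W\subset Z$ on which $|\beta|$ and $\|u\|_{H^1}$ are bounded, and such that $A(z,z')^{-1}$ exists and is bounded for $z,z'\in W$.

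Let $z,z'\in W$ satisfy $\xi_k=\xi'_k$ for all $k\notin K$, and write $\xi_K=(\xi_{k_1},\dots,\xi_{k_r})$. For $h=h_i$, the left-hand side of (8) is the $i$th entry of $A(z,z')(\xi'_K-\xi_K)$. Bounding the right-hand side by the Cauchy–Schwarz inequality gives
$$
|\xi'_K-\xi_K|\le C_W\big(|\alpha'-\alpha|+|\beta'-\beta|\big). \tag{9}
$$

*Step 4: conclusion.* Let $\Xi_W$ be the projection of $W$ on $\Xi$, and fix the coordinates $\xi_k$ for $k\notin K$. By (9), the corresponding section of $\Xi_W$ is the image of a subset of $\mathbb R^{2d}$ under a Lipschitz map into $\mathbb R^{2d+1}$. It therefore has Lebesgue measure zero.

As a projection of a Borel set, $\Xi_W$ is an analytic set, hence measurable for the completed product measure [25, Theorem 21.10]. By Fubini's theorem it has probability zero. Finally, $Z$ is a separable metric space, so countably many of the neighbourhoods $W$ cover it. Its projection on $\Xi$ thus has probability zero. ∎

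## C Proof of Theorem 3

**Part (i).** The odd part of $(1+s)^{-1}$ is $-s/(1-s^2)$. By (6), the odd part of $S_{\alpha,\beta}$ is
$$
S^-=-(BV)\cdot\nabla\ell,\qquad B=\mathrm{Id}+\frac{s}{1-s^2}\,\lambda\nabla\phi^\intercal .
$$
The matrix $B$ is smooth in $x$ and invertible, since $\det B=(1-s^2)^{-1}$. For even $g$,
$$
\int(S^--g)^2(1+s)f_0=\int\big\{(1-s^2)(S^-)^2+(g-sS^-)^2\big\}f_0 .
$$
The even part of $S_{\alpha,\beta}$ can be absorbed into $g$, so the infimum in the statement equals $\int(1-s^2)(S^-)^2f_0$. Suppose that it is zero. Then $(BV)\cdot\nabla f_0\equiv0$.

Let $x_0$ be the point given by Assumption 1. Every smooth vector field $Y$ with $\partial_Yf_0\equiv0$ vanishes at $x_0$. Indeed, its flow preserves $f_0$, so the orbit of $x_0$ consists of critical points at which $f_0=f_0(x_0)$. Near $x_0$ there is no such point other than $x_0$.

Taking $Y=BV$ gives $V(x_0)=0$, so $V=\{\phi-\phi(x_0)\}\beta$. Since $\phi$ is analytic and not constant, $\phi\ne\phi(x_0)$ on a dense set. By continuity, $(B\beta)\cdot\nabla f_0\equiv0$. Taking now $Y=B\beta$ gives $\beta=0$, and then $\alpha=V(x_0)=0$.

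For the consequence, note that the scores for $\vartheta$ are even functions of $x$. A linear relation among all the scores therefore forces $(\alpha,\beta)=0$. The coefficients of the scores for $\vartheta$ then vanish as well, since these scores are linearly independent.

**Part (ii).** Suppose that $(\mu,\lambda,f_0)$ and $(\mu',\lambda',f_1)$ give the same density. Its unique global maximum is at both $\mu$ and $\mu'$, so $\mu=\mu'$. Hence $f_1=f_0\circ Q$ with $Q=T_\lambda^{-1}\circ T_{\lambda'}$. As $f_0$ and $f_1$ are even, the map $R(y)=-Q(-Q^{-1}(y))$ satisfies $f_0\circ R=f_0$.

Put $\delta=\lambda'-\lambda$. Near $0$ we have $\phi(y)=O(|y|^2)$ and $\nabla\phi(y)=O(|y|)$, so
$$
Q(y)=y+\delta\,\phi(y)+O(|y|^3),\qquad R(y)=y-2\delta\,\phi(y)+O(|y|^3).
$$
Suppose that $\delta\ne0$. The Hessian of $\phi$ at $0$ is positive definite, so $\delta\cdot R(y)<\delta\cdot y$ on a small punctured ball about $0$.

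For $t$ slightly below $f_0(0)$, the level set $\{f_0=t\}$ is a nonempty compact subset of that punctured ball, and $R$ maps it into itself. A point minimizing $\delta\cdot y$ on this set gives a contradiction. Thus $\lambda=\lambda'$ and $f_0=f_1$.

**Part (iii).** We use a Fourier contrast for symmetry, an idea applied to mixtures by Butucea and Vandekerkhove [26]. Write $\eta=(\mu,\lambda)$. Let $\eta_0=(\mu_0,\lambda_0)$ be the true value, $f_*$ the true density and $\Theta_1,\dots,\Theta_n$ the sample. Define
$$
m_\eta(\theta)=\Big(e^{-|k|}\,\frac{\sin(k\cdot x)}{1+\partial_\lambda\phi(x)}\Big)_{k\in\mathbb Z^d},\qquad x=T_\lambda^{-1}(\theta-\mu).
$$
This is a $C^\infty$ function of $(\eta,\theta)$ with values in the Hilbert space of square-summable sequences. Let $\Psi_n(\eta)=n^{-1}\sum_im_\eta(\Theta_i)$ and $\Psi(\eta)=\mathbb E\,\Psi_n(\eta)$.

*Step 1: the population contrast.* A change of variables gives
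$$
\Psi(\eta)_k=e^{-|k|}\int\sin(k\cdot x)\,f_*\big(\mu+T_\lambda(x)\big)\,dx .
$$
So $\Psi(\eta)=0$ if and only if $f_*(\mu+T_\lambda(\cdot))$ is even. In particular, $\Psi(\eta_0)=0$.

If $\Psi(\mu_0,\lambda)=0$, then $f_1=f_*(\mu_0+T_\lambda(\cdot))$ is even, is maximal only at $0$, and satisfies $\int f_1=\int f_1(1+\partial_\lambda\phi)=1$. Thus $f_1\in\mathcal U$, and $\lambda=\lambda_0$ by part (ii).

Let $D$ be the derivative of $\Psi$ at $\eta_0$. Differentiating the identity $f_{\mu,\lambda}(\mu+T_\lambda(x))=f_0(x)$ shows that
$$
\{D(\alpha,\beta)\}_k=-e^{-|k|}\int\sin(k\cdot x)\,S_{\alpha,\beta}(x)f_0(x)\,dx .
$$
These numbers all vanish only if $S_{\alpha,\beta}$ is even. By part (i), $D$ is injective. Hence $\|\Psi(\eta)\|\ge c_1|\eta-\eta_0|$ near $\eta_0$, for some $c_1>0$.

*Step 2: the sampling error.* Expand $m_\eta(\theta)=\sum_l\hat m_\eta(l)e^{il\cdot\theta}$. By smoothness, $\sum_l\sup_\eta\|\hat m_\eta(l)\|<\infty$, where $\eta$ ranges over any compact subset of $\mathbb T^d\times\Lambda$. The sample mean of each $e^{il\cdot\Theta}$ has expected absolute error at most $n^{-1/2}$. Therefore
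$$
\sup_\eta\|\Psi_n(\eta)-\Psi(\eta)\|=O_P(n^{-1/2}), \tag{10}
$$
and the same holds for the derivatives in $\eta$.

Similarly, the Fejér mean of order $J_n$ of the empirical measure converges uniformly to $f_*$ in probability, provided $J_n\to\infty$ and $J_n^d=o(\sqrt n)$. A maximizer $\tilde\mu$ of this Fejér mean is thus consistent for $\mu_0$.

*Step 3: a root-$n$ estimator.* Let $\bar\eta=(\bar\mu,\bar\lambda)$ be a measurable minimizer of
$$
\|\Psi_n(\eta)\|+n^{-1/4}\operatorname{dist}(\mu,\tilde\mu)
$$
over $\mathbb T^d\times\Lambda_0$. Comparing with $\eta_0$ and using (10), we get
$$
\|\Psi(\bar\eta)\|+n^{-1/4}\operatorname{dist}(\bar\mu,\tilde\mu)\le O_P(n^{-1/2})+n^{-1/4}\operatorname{dist}(\mu_0,\tilde\mu). \tag{11}
$$
So $\bar\mu\to\mu_0$ and $\Psi(\bar\eta)\to0$ in probability. By Step 1, the continuous function $\|\Psi(\eta)\|+\operatorname{dist}(\mu,\mu_0)$ vanishes only at $\eta_0$. Compactness then gives $\bar\eta\to\eta_0$ in probability. By (11) and the triangle inequality, with probability tending to one,
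$$
c_1|\bar\eta-\eta_0|\le O_P(n^{-1/2})+n^{-1/4}|\bar\eta-\eta_0| .
$$
Hence $\bar\eta-\eta_0=O_P(n^{-1/2})$.

*Step 4: asymptotic normality.* Let $D_n$ be the derivative of $\Psi_n$ at $\bar\eta$, so that $D_n\to D$ in probability. With $*$ denoting the adjoint, define
$$
\hat\eta_n=\bar\eta-(D_n^*D_n)^{-1}D_n^*\Psi_n(\bar\eta)
$$
when the inverse exists, and $\hat\eta_n=\bar\eta$ otherwise. Taylor's formula gives $\Psi_n(\bar\eta)=\Psi_n(\eta_0)+D_n(\bar\eta-\eta_0)+O_P(n^{-1})$. Hence
$$
\sqrt n(\hat\eta_n-\eta_0)=-\frac1{\sqrt n}\sum_{i=1}^n(D^*D)^{-1}D^*m_{\eta_0}(\Theta_i)+o_P(1).
$$
The summands are bounded and centred, so the central limit theorem applies.

For $a\in\mathbb R^{2d}\setminus\{0\}$, the sequence $Da$ is nonzero and odd in $k$. Thus $\langle Da,m_{\eta_0}\rangle$ is a nonzero sine series in $x$ divided by a positive function. It has mean zero, so its variance is positive. The limiting covariance is therefore nonsingular. ∎
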